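# Full Mixing Is the Worst Case for Outage in Edge-Tapped Fibers with Layered Nearest-Neighbor Haar Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outage probability of the optical MIMO channel is usually computed for a Haar transmission matrix, which gives the Jacobi channel. We ask in which direction this model errs when crosstalk is local, and from what length on it is accurate. We consider a lossless row of $C$ cores or mode groups with $N$ modes in all. Neighboring groups are mixed by independent Haar couplers in alternating layers, and transmitter and receiver use the groups at the same edge. For equal cores, and for the mode groups of a graded-index fiber, we prove that the Jacobi outage probability is an upper bound at every length, size, rate and SNR. Its relative error is at most an explicit multiple of the excess mean received power. For many equal cores of fixed size, with tapped fractions that are bounded below and sum to at most one, the Jacobi formula becomes accurate at all rates simultaneously at the sharp threshold of $(4/\pi^2)C^2\log N$ layers. The proofs rest on an exact duality for the couplers.

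## I. Introduction

Space-division multiplexing sends several data streams through the cores or modes of one fiber and removes their crosstalk by MIMO processing. The transmitter does not know the crosstalk, so performance is measured by the outage probability, at very small values [1]. The standard model takes the channel to be a corner of a Haar unitary matrix [1], [2]. Karadimitrakis, Moustakas and Vivo [3] motivated this Jacobi channel by strong crosstalk and weak backscattering. They computed its outage probability in closed form and obtained its large deviation exponent by the Coulomb gas method. Later work treats unequal powers [4] and finite blocklength [5] under the same Haar assumption.

Crosstalk, however, is local. A core couples to the cores beside it, and a mode group of a graded-index fiber couples mainly to the adjacent groups [6]. Even if each local coupling is strong, a fiber of finite length need not be fully mixed. Is the outage probability of [3] then optimistic or pessimistic, and when does it become correct? The mean received power does not by itself answer this, since a larger mean is compatible with a heavier lower tail. Additive error estimates do not answer it either, since the probabilities of interest can be arbitrarily small.

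The closest earlier results concern a single transmitted mode. The powers in the cores then follow the redistribution rule of Kipnis, Marchioro and Presutti [7]. Their partial sums form a monotone chain [8], which yields a comparison with equilibrium. Caputo, Labbé and Lacoin [9] proved cutoff for this chain in continuous time, in total variation and in separation. With several transmitted modes the partial sums are matrices, and the monotone coupling is lost: the possible outcomes of a two-mode coupler are in general pairwise incomparable.

For several modes, Shou *et al.* [10] studied how entanglement and complexity depend on the depth of such networks, and related the mean powers to a random walk. In the corresponding Brownian fermion chain, McCulloch [11] mapped forward and inverse moments of the counting determinant to classical processes. For all-to-all coupling the eigenvalues follow a Jacobi process [12]. To our knowledge, no comparison of MIMO outage probabilities is available for local coupling.

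In this paper we prove such a comparison, bound its relative error, and locate the length at which that error disappears. The main tool is a duality that moves positive matrices of low rank between neighboring groups. Its scalar ancestors are the dualities in [7], [13], [14]. We take from Peres and Winkler [15] the idea that a density started from the top state should remain increasing. The mixture used for the lower bound is in the spirit of the strong stationary duals of Diaconis and Fill [16].

### A. Outline

Section II defines the model and Section III states the results. Section IV develops the duality, Section V gives examples, and Section VI concludes. The two theorems are proved in the appendices.

## II. System Model

The fiber has $C\ge2$ groups of modes, arranged in a row. Group $c$ contains $k_c\geq1$ modes. We put $k_0=K_0=0$, $K_c=k_1+\dots+k_c$ and $N=K_C$. The *coupler on bond $c$*, for $1\le c\le C-1$, applies a Haar matrix from $U(k_c+k_{c+1})$ to groups $c$ and $c+1$. The transmission matrix $T$ is a product of independent couplers of one of two kinds.

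**(A) Layered fiber.** There are $L\ge1$ sections, in which the odd and the even bonds are active in turn. Every active bond carries a coupler, and an unpaired end group is mixed by its own independent Haar matrix. The increments $k_c-k_{c-1}$, $1\le c\le C$, are nonnegative and nonincreasing. This covers equal cores, $k_c=k$, and the mode groups of a graded-index fiber, $k_c=2c$.

**(B) Arbitrary order.** The couplers act on any fixed finite sequence of bonds, and $k_c+k_{c+1}\ge\min(N_t,N_r)$ for every bond $c$.

The transmitter excites the first $N_t=K_p$ modes and the receiver collects the first $N_r=K_q$ modes, where $1\le p,q\le C-1$. We abbreviate $m=N_t$ and $n=N_r$. As in [3], the untapped modes account for loss, and the channel $U$ is the upper left $n\times m$ corner of $T$. With isotropic Gaussian input and SNR $\rho>0$, the mutual information per mode is

$$I=\frac1m\sum_{i=1}^m\log(1+\rho\lambda_i),$$

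where $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of $U^\dagger U$.

### A. Statement of Problem

Let $\nu$ be the law of $\lambda$ and let $P_{\rm out}(r)=\Pr(I<r)$. Let $\mathsf J$ and $P_J(r)$ be the same objects when $T$ is Haar on $U(N)$. Under $\mathsf J$, exactly $\min(m,n,N-m,N-n)$ eigenvalues are random, with density proportional to

$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{|m-n|}(1-\lambda_i)^{|N-m-n|},\tag{1}$$

and the others are fixed at $0$ or $1$ [2], [3]. We wish to compare $P_{\rm out}$ with $P_J$. The comparison involves the excess mean power

$$\Delta=\mathbb E\operatorname{tr}U^\dagger U-\frac{mn}{N}.$$

## III. Comparison with the Jacobi Channel

The first result is proved in Appendix A.

**Theorem 1.** *Assume (A) or (B), and put*

$$\varepsilon=\frac{N(N^2-1)}{(N-N_t)(N-N_r)}\,\Delta .$$

1. *For every continuous $F$ that is nondecreasing in each eigenvalue, $\int F\,d\nu\ge\int F\,d\mathsf J$.*
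2. *As measures, $\nu\ge(1-\varepsilon)\mathsf J$.*

*Consequently, for every $\rho>0$ and every $r$,*

$$(1-\varepsilon)\,P_J(r)\ \le\ P_{\rm out}(r)\ \le\ P_J(r).\tag{2}$$

The closed-form outage probability of [3] is therefore a guarantee for these fibers at every length. Whenever $\varepsilon\le1/2$, the logarithms of the two outage probabilities differ by at most $\log2$, however deep the tail.

Part 1 also applies when the other input modes carry independent Gaussian signals of the same power, treated as noise. The rate is then $-\frac1m\sum_i\log(1-\frac{\rho}{1+\rho}\lambda_i)$, which is again increasing.

In Section IV-C we express $\Delta$ through a random walk. This shows that $\Delta\to0$ as $L\to\infty$ under (A), so $P_J$ is the supremum of $P_{\rm out}$ over all lengths. It also gives the following estimate.

**Corollary 2.** *For a layered fiber with equal cores,*

$$\varepsilon\le\frac{N^3}{N-N_t}\,\gamma^{L-1},\qquad \gamma=\cos\frac{\pi}{C}.$$

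The length that this estimate requires is sharp, as we prove in Appendix B.

**Theorem 3.** *Fix $k$ and $\delta>0$. Consider layered fibers with $k_c=k$ and $C\to\infty$, with $N_t,N_r\ge\delta N$ and $N_t+N_r\le N$. For any choice of $\rho=\rho(C)>0$,*

$$\inf_{r>0}\frac{P_{\rm out}(r)}{P_J(r)}\longrightarrow\begin{cases}1&\text{if }N^2\gamma^L\to0,\\[2pt]0&\text{if }N^2\gamma^L\to\infty.\end{cases}$$

The transition thus occurs at $L=(4/\pi^2)C^2\log N$, within a window of order $C^2$. The theorem concerns accuracy at all rates at once. Its second case is witnessed by $r\to0$, and it does not determine the length needed at a prescribed outage level.

## IV. Duality Methodology

Let $\sigma$ be the uniform measure on the $N\times m$ matrices $X$ with orthonormal columns. Let $X_0$ consist of the first $m$ columns of the identity, and let $P_c$ project onto the first $K_c$ modes. Define

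$$W_c(X)=X^\dagger P_cX,\qquad 0\le c\le C.$$

Then $W_0=0$, $W_C=I_m$ and $U^\dagger U=W_q(TX_0)$.

A *load* is a list $H=(H_0,\dots,H_C)$ of positive semidefinite $m\times m$ matrices. We associate with it the function

$$\phi_H(X)=\exp\sum_{c=0}^C\operatorname{tr}\big(H_cW_c(X)\big).$$

We call the load *admissible* if $\operatorname{rank}H_c\le k_c+k_{c+1}$ for $1\le c\le C-1$.

For $a<b$, let $(A_{ab}f)(X)=\mathbb E f(gX)$, where $g$ is Haar on the modes of groups $a+1,\dots,b$. If $X$ has density $f$ with respect to $\sigma$, then $gX$ has density $A_{ab}f$.

### A. The Exchange Identity

**Lemma 4.** *Let $a<c<b$ and $d=K_b-K_a$. Suppose that $\operatorname{rank}H_c\le d$, and that $H_j=0$ for every other $j$ strictly between $a$ and $b$. Then there is a random splitting $H_c=H^++H^-$ into positive semidefinite matrices, whose law does not depend on $X$, such that*

$$\operatorname{rank}H^+\le K_c-K_a,\qquad \operatorname{rank}H^-\le K_b-K_c,\qquad A_{ab}\phi_H=\mathbb E\,\phi_{H'}.$$

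*Here $H'$ is obtained from $H$ by adding $H^+$ to $H_b$, adding $H^-$ to $H_a$, and replacing $H_c$ by $0$.*

*Proof.* Write $H_c=\eta\eta^\dagger$ with $\eta$ of size $m\times d$. Let $x$ be the $d\times m$ matrix formed by rows $K_a+1,\dots,K_b$ of $X$, so that $x^\dagger x=W_b-W_a$. Let $\Pi$ project onto the first $K_c-K_a$ of these $d$ coordinates. Only the term $c$ in the exponent is changed by $g$, and it becomes

$$\operatorname{tr}(H_cW_a)+\operatorname{tr}(\Pi gMM^\dagger g^\dagger),\qquad M=x\eta .$$

The matrix $M$ is square, so $MM^\dagger$ and $M^\dagger M$ are unitarily conjugate. Since $g$ and $g^\dagger$ are both Haar, the last trace has the same law as

$$\operatorname{tr}(\Pi g^\dagger M^\dagger Mg)=\operatorname{tr}\big(H^+(W_b-W_a)\big),\qquad H^+=\eta g\Pi g^\dagger\eta^\dagger .$$

With $H^-=\eta g(I_d-\Pi)g^\dagger\eta^\dagger$, the term $c$ therefore has the law of $\operatorname{tr}(H^-W_a)+\operatorname{tr}(H^+W_b)$. ∎

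The rank hypothesis is what makes $M$ square. We show next that the layered geometry preserves it, however many modes are transmitted.

### B. The Eigenvalue Law as a Mixture

For a partition $\mu$, let $s_\mu$ be the Schur polynomial and $h_\mu$ the product of the hook lengths. We use the standard identities [17]

$$e^{\operatorname{tr}Y}=\sum_\mu\frac{s_\mu(Y)}{h_\mu},\qquad \mathbb E\,s_\mu(AgBg^\dagger)=\frac{s_\mu(A)s_\mu(B)}{s_\mu(I_d)}.\tag{3}$$

In the second, $g$ is Haar on $U(d)$ and $\mu$ has at most $d$ rows. Put $\ell=\min(m,n)$. For $\mu$ with at most $\ell$ rows, let $\mathsf J_\mu$ be the probability measure proportional to $s_\mu(\lambda)\,d\mathsf J$. In particular $\mathsf J_\emptyset=\mathsf J$.

**Proposition 5.** *Under (A) or (B), $\nu$ is the weak limit, as $\beta\to\infty$, of convex combinations*

$$\nu_\beta=\sum_\mu w_\mu(\beta)\,\mathsf J_\mu .\tag{4}$$

*Proof.* We approximate the launch by a density proportional to $\phi_H$, propagate this density, and then collect the load on bond $q$.

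*Launch under (A).* The first section is Haar on a group $\mathcal G$ of block diagonal matrices. For $i\le m$, let $j(i)$ be the last group of the block containing mode $i$, and set

$$H_c=\beta\sum_{i:\,j(i)=c}e_ie_i^\dagger .$$

The exponent of $\phi_H$ is $\beta\sum_i\|P_{j(i)}Xe_i\|^2$. It is maximal exactly when each column $i$ lies in the range of $P_{j(i)}$. By orthogonality and induction over the blocks, each column then lies in its own block. The set of maximizers is therefore the orbit $\mathcal GX_0$.

The probability measures proportional to $\phi_H\,d\sigma$ are $\mathcal G$-invariant and concentrate on this orbit. Hence they converge to the law of the state after the first section. Among the bonds, only those active in the second section are loaded, and there

$$\operatorname{rank}H_c\le k_{c-1}+k_c\le k_c+k_{c+1}.$$

*Propagation under (A).* Suppose that a load is admissible and vanishes on the inactive bonds of a section. Apply Lemma 4 with $(a,c,b)=(c-1,c,c+1)$ to each active bond. Mixing within a single group changes no $W_c$. The active bonds are emptied. An inactive bond $c$ receives rank at most $k_{c-1}$ from the left and, if $c+2\le C$, rank at most $k_{c+2}$ from the right. The hypothesis on the increments gives

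$$k_{c-1}+k_{c+2}\le k_c+k_{c+1},$$

and for $c=C-1$ we have $k_{c-1}\le k_c$. The new load is thus admissible and vanishes on the inactive bonds of the next section. By induction, the final density is a positive mixture of functions $\phi_H$ with admissible loads.

*Launch and propagation under (B).* Replacing $T$ by $T^\dagger$ reverses the sequence of couplers and exchanges $m$ and $n$, without changing the nonzero eigenvalues. We may therefore assume $m\le n$, and then every load is admissible. Start from $H_p=\beta I_m$, with all other entries zero. This density concentrates on $\{X_0V:V\in U(m)\}$, and $V$ does not affect the eigenvalues. Lemma 4 applies to every coupler, with the same conclusion as under (A).

*Collection.* Further mixing inside $U(n)\times U(N-n)$ leaves $W_q$ unchanged. Apply Lemma 4 with $(0,c,c+1)$ for $c=1,\dots,q-1$ in turn. At step $c$ the rank of $H_c$ is at most

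$$(k_c+k_{c+1})+K_{c-1}=K_{c+1},$$

as required. Next apply it with $(c-1,c,C)$ for $c=C-1,\dots,q+1$. Now the rank is at most

$$(k_c+k_{c+1})+(N-K_{c+1})=N-K_{c-1},$$

again as required. Only $H_0$, $H_q$ and $H_C$ remain, so the density is a positive mixture of functions $\exp\operatorname{tr}(H_qW_q)$.

Finally, multiply $X$ on the right by a Haar matrix from $U(m)$, which preserves both $\sigma$ and the eigenvalues. By (3), each of these functions becomes

$$\sum_\mu\frac{s_\mu(H_q)}{h_\mu s_\mu(I_m)}\,s_\mu(W_q),$$

where $\mu$ has at most $m$ rows. The coefficients are nonnegative, and the terms with more than $\ell$ rows vanish. This gives (4). ∎

### C. The Mean Power

Put $y_c=\operatorname{tr}W_c-mK_c/N$ and $f(c)=y_c(X_0)=\min(K_c,m)-mK_c/N$. Averaging over a coupler on bond $c$ replaces $y_c$ by

$$\frac{k_{c+1}y_{c-1}+k_cy_{c+1}}{k_c+k_{c+1}} .$$

Let $S_t$ be the walk with these transition probabilities, started at $q$ and stopped at $0$ and $C$. Reading a layered fiber backwards gives

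$$\Delta=\mathbb E f(S_\tau),\tag{5}$$

where $\tau=L$ if bond $q$ is active in the last section, and $\tau=L-1$ otherwise. Since $f(0)=f(C)=0$, we have $\Delta\to0$ as $L\to\infty$.

For equal cores, $S_t$ is simple random walk, and $\sin(\pi c/C)$ is an eigenfunction with eigenvalue $\gamma$. For $u,v\in[0,1]$,

$$u(1-u)v(1-v)\le\min(u,v)-uv\le u(1-u),\qquad \pi u(1-u)\le\sin\pi u\le4u(1-u).$$

Hence $f_t(c)=\mathbb E[f(S_t)\mid S_0=c]$ satisfies

$$\frac{m(N-m)}{4N}\,\gamma^t\sin\frac{\pi c}C\ \le\ f_t(c)\ \le\ \frac N\pi\,\gamma^t\sin\frac{\pi c}C.\tag{6}$$

In particular $\Delta\le(N-n)\gamma^{L-1}$, which proves Corollary 2.

## V. Examples

Take three single-mode cores, $m=n=1$, and couplers on bonds $1,2,1$. After the second coupler, $1-W_2$ is a product of two independent uniform variables. The third makes $\lambda$ uniform on $[0,W_2]$. The density of $\lambda$ is thus $\pi^2/6-\mathrm{Li}_2(\lambda)$, while the Jacobi density is $2(1-\lambda)$. Their ratio is

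$$\frac12\sum_{j\ge0}\lambda^j\sum_{i>j}\frac1{i^2},$$

a series with positive coefficients, as in (4). The smallest outage ratio is $\pi^2/12\approx0.822$. Here $\Delta=1/24$, so (2) gives the lower bound $0.75$.

For a MIMO example, take four single-mode cores, $m=n=2$, and odd $L$, with the middle bond active first. Then (5) gives $\Delta=2^{-(L+1)/2}$, and $\varepsilon=15\Delta$. After 21 sections, $P_{\rm out}$ lies between $0.992\,P_J$ and $P_J$ at every rate and SNR.

The position of the ports matters. A receiver on the last $N-K_q$ modes sees $I_m-W_q$, so for it full mixing is the best case. The upper bound in (2) can also fail for interior ports. If both ends use the middle one of three single-mode cores and $L=2$, the mean received power is $1/4$, below the Haar value $1/3$.

## VI. Conclusion

For fibers of type (A) or (B) tapped at a common edge, the Jacobi channel never underestimates the outage probability. The excess mean power controls the relative error of the whole outage curve. In the regime of Theorem 3, this error disappears at $(4/\pi^2)C^2\log N$ sections.

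The argument needs Haar couplers and the rank condition of Lemma 4. We have not treated weak local coupling, or arbitrary coupler orders in which both $N_t$ and $N_r$ exceed the size of a coupler. We also leave open whether the outage probability increases monotonically with the length.

## Appendix A: Proof of Theorem 1

### 1) Stochastic order

We use the FKG inequality in the following form [18]. If a probability density $\varphi$ on $\mathbb R^d$ satisfies $\varphi(x\vee y)\varphi(x\wedge y)\ge\varphi(x)\varphi(y)$, then bounded nondecreasing functions are nonnegatively correlated.

The density (1) of the ordered eigenvalues has this property. It is a product of functions of one variable and of the factors $(\lambda_i-\lambda_j)_+^2$, each of which has the property. Schur polynomials have nonnegative coefficients, so $s_\mu$ is nondecreasing on $[0,1]^m$. Therefore $\int F\,d\mathsf J_\mu\ge\int F\,d\mathsf J$, and part 1 follows from (4) as $\beta\to\infty$.

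### 2) The mean power under $\mathsf J_\mu$

Let $z_b$ be the content of a box $b$, that is, its column index minus its row index. By (3) and the formula $s_\mu(I_d)=h_\mu^{-1}\prod_{b\in\mu}(d+z_b)$,

$$\int s_\mu\,d\mathsf J=\frac1{h_\mu}\prod_{b\in\mu}\psi(z_b),\qquad \psi(z)=\frac{(m+z)(n+z)}{N+z}.$$

For a box $b$ that can be added to $\mu$, put $t_b=h_\mu/h_{\mu+b}$. Pieri's rule $s_\mu s_{(1)}=\sum_b s_{\mu+b}$ shows that the mean of $\sum_i\lambda_i$ under $\mathsf J_\mu$ is $\sum_b t_b\psi(z_b)$. Kerov's formula for these weights [19], written as a product over boxes, is

$$\sum_b\frac{t_b}{u+z_b}=\frac1u\prod_{b\in\mu}\frac{(u+z_b)^2}{(u+z_b)^2-1}.\tag{7}$$

Expansion at $u=\infty$ gives $\sum t_b=1$ and $\sum t_bz_b=0$. Put

$$B=\frac{(N-m)(N-n)}N,\qquad \theta_\mu=\prod_{b\in\mu}\frac{(N+z_b)^2}{(N+z_b)^2-1}.$$

Since $\psi(z)=z+m+n-N+NB/(N+z)$, the mean of $y_q$ under $\mathsf J_\mu$ is

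$$e_\mu=B(\theta_\mu-1).\tag{8}$$

### 3) The lower bound

Every box of $\mu$ has $N+z_b\ge2$, so every factor of $\theta_\mu$ exceeds one. A nonempty $\mu$ contains a box of content zero, and hence $e_\mu\ge B/(N^2-1)$. It follows that

$$1-w_\emptyset(\beta)\le\frac{N^2-1}{B}\sum_\mu w_\mu(\beta)e_\mu\ \longrightarrow\ \frac{N^2-1}B\,\Delta=\varepsilon .$$

Since $\nu_\beta\ge w_\emptyset(\beta)\mathsf J$, testing against nonnegative continuous functions proves part 2. Finally, $I$ is continuous and increasing in the eigenvalues, so the two parts give (2). ∎

## Appendix B: Proof of Theorem 3

The first case follows from Corollary 2, because $N-m\ge\delta N$. Suppose that $N^2\gamma^L\to\infty$. For large $C$ we then have $\gamma^{-L}\le N^2$ and $L=O(C^2\log N)$. Below, $\kappa$ and the implied constants depend only on $k$ and $\delta$. By (6),

$$\Delta\ge N\gamma^L/\kappa,\qquad\text{so that}\qquad N\Delta\to\infty.\tag{9}$$

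We apply the second moment method to $e_\mu$ in the mixture (4).

### 1) The variance under $\mathsf J_\mu$

Let $V_\mu$ be the variance of $y_q$ under $\mathsf J_\mu$. Applying Pieri's rule once more and using (8) gives

$$V_\mu=\sum_bt_b\psi(z_b)(e_{\mu+b}-e_\mu)=B\theta_\mu\sum_bt_b\chi(z_b),\qquad\chi(z)=\frac{\psi(z)}{(N+z)^2-1}.\tag{10}$$

A box in row $\ell+1$ has $\psi=0$ and contributes nothing. All addable boxes have $z_b\ge-\ell\ge-N/2$, and $\chi\ge0$ on $[-\ell,\infty)$. On $[-N/2,N]$ we have $\chi^{(j)}=O(N^{-1-j})$ for $j\le2$. Taylor's formula for $z\le N$, and positivity for $z>N$, yield

$$\chi(z)\ge\chi(0)+\chi'(0)z-\kappa\frac{z^2}{N^2(N+z)},\qquad z\ge-\ell .$$

The last fraction equals $(N+z)^{-1}-N^{-1}+zN^{-2}$. By (7), its average with weights $t_b$ is $(\theta_\mu-1)/N$. Since $\theta_\mu\ge1$,

$$V_\mu\ge V_\emptyset-\kappa e_\mu/N.\tag{11}$$

Equations (8) and (10) also give $V_\emptyset\ge1/\kappa$, $e_{(1)}=O(1/N)$ and $V_{(1)}-V_\emptyset=O(N^{-2})$. The density of $\mathsf J_{(1)}$ relative to $\mathsf J$ is $1+Ny_q/(mn)$, so

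$$\int y_q^3\,d\sigma=\frac{mn}N\big(V_{(1)}+e_{(1)}^2-V_\emptyset\big)=O(1/N).\tag{12}$$

### 2) Reduction to two walks

Let $\mathcal V$ be the space of functions $X\mapsto\operatorname{tr}(AXX^\dagger)$ with $A$ Hermitian. It contains the constants, has dimension at most $N^2$, and is $U(N)$-invariant. The orthogonal projection $Q$ of $L^2(\sigma)$ onto $\mathcal V^\perp$ therefore commutes with every $A_{ab}$. Define

$$\Psi^\pm(Y,Y')=\operatorname{tr}Y\operatorname{tr}Y'\pm\operatorname{tr}(YY'),\qquad\Phi^\pm_{cd}=Q\,\Psi^\pm(W_c,W_d).$$

The function $\Phi^\pm_{cd}$ vanishes if $c$ or $d$ is $0$ or $C$.

The projection of $y_q^2$ onto $\mathcal V$ is invariant under $U(n)\times U(N-n)$, so it is affine in $y_q$. By (12),

$$y_q^2=V_\emptyset+\alpha y_q+\tfrac12\big(\Phi^+_{qq}+\Phi^-_{qq}\big),\qquad\alpha=O(1/N).\tag{13}$$

Consider a coupler on bond $c$, and put $\bar W=(W_{c+1}+W_{c-1})/2$ and $D=(W_{c+1}-W_{c-1})/2$. We have $\Psi^+(Y,Y)=2s_{(2)}(Y)$ and $\Psi^-(Y,Y)=2s_{(1,1)}(Y)$. Formula (3) with $d=2k$ shows that averaging replaces $\Psi^\pm(W_c,W_c)$ by

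$$\Psi^\pm(\bar W,\bar W)+\omega_\pm\Psi^\pm(D,D),\qquad\omega_\pm=\pm\frac1{2k\pm1}\in[-1,\tfrac13].$$

For $c\ne d$, the two arguments are averaged independently. Hence

$$\mathbb E\,\Phi^\pm_{qq}(TX_0)=\mathbb E\,\Phi^\pm_{S_\tau S'_\tau}(X_0),\tag{14}$$

where $S,S'$ are simple random walks from $q$, stopped at $0$ and $C$. Their steps are independent when they are apart and have covariance $\omega_\pm$ when they are together.

We claim that

$$\Phi^\pm_{cd}(X_0)=f(c)f(d)+O(N).\tag{15}$$

Indeed, $\Phi^\pm_{cd}=QG$ for $G=y_cy_d\pm\operatorname{tr}(W_cW_d)$, and $|\operatorname{tr}(W_cW_d)|\le N$. Because $U(N)$ acts transitively, the reproducing kernel of $\mathcal V$ equals $\dim\mathcal V$ on the diagonal. Thus

$$\|G-QG\|_\infty\le|\mathbb E_\sigma G|+N(\operatorname{Var}_\sigma G)^{1/2}.$$

A function on $U(N)$ that is $\Lambda$-Lipschitz in the Hilbert–Schmidt norm deviates from its mean by $t$ with probability at most $2e^{-(N-2)t^2/(24\Lambda^2)}$ [20, Thm. 5.17]. Both $y_c$ and $\operatorname{tr}(W_cW_d)$ have $\Lambda\le4\sqrt N$, and $y_c$ is centered. So $\operatorname{Var}_\sigma G=O(1)$ and $\mathbb E_\sigma G=O(N)$, which proves (15).

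### 3) The walks are nearly independent

Fix either sign and write $\omega=\omega_\pm$. Consider first unstopped walks started at an even distance. Then $|S_t-S'_t|$ has drift $1-\omega\ge2/3$ when they coincide and no drift otherwise. Its expectation grows by at most $2\sqrt t$ in $t$ steps. The expected number of coincidences in $t$ steps is therefore at most $3\sqrt t$.

By the martingale invariance principle, the pair rescaled by $C$ in space and $C^2$ in time converges to two independent Brownian motions. This holds along any convergent sequence of rescaled starting points. For $s\ge1$, both motions stay in $[0,1]$ until time $s$ with probability at most $4e^{-\pi^2s}$, while $\gamma^{sC^2}\to e^{-\pi^2s/2}$.

Fix a large integer $s$. For all large $C$, and uniformly in the starting points, both walks then survive $sC^2$ steps with probability at most $\gamma^{7sC^2/4}$. The Markov property and $\gamma^{-L}\le N^2$ give

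$$\Pr(\text{both survive until time }t)\le\kappa\gamma^{7t/4}\le\kappa N^{1/2}\gamma^{2t},\qquad t\le L.\tag{16}$$

Since $f$ is concave, $f_1\le f_0$. Hence $f_{t+1}\le f_t$, which means that every $f_t$ is concave. Its slopes are bounded by those at the endpoints, and so by $k\gamma^t$ according to (6).

Write $\nabla f_t(c)=(f_t(c+1)-f_t(c-1))/2$. Telescoping the quantities $\mathbb E[f_{\tau-t}(S_t)f_{\tau-t}(S'_t)]$ gives

$$\mathbb E[f(S_\tau)f(S'_\tau)]=\Delta^2+\omega\sum_{t<\tau}\mathbb E\Big[\mathbf 1_{\{0<S_t=S'_t<C\}}\big(\nabla f_{\tau-1-t}(S_t)\big)^2\Big].$$

Split the sum into $O(\log N)$ windows of length $C^2$. Given survival to the start of a window, the expected number of coincidences in it is at most $3C$. By (16), each window contributes $O(N^{3/2}\gamma^{2L})$.

The error in (15) occurs only when both walks survive, so it also contributes $O(N^{3/2}\gamma^{2L})$ to (14). By (9), the total of these errors is $o(\Delta^2)$. Equation (13) now gives

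$$\int y_q^2\,d\nu\le V_\emptyset+\kappa\Delta/N+(1+o(1))\Delta^2.\tag{17}$$

### 4) The outage ratio

We have $\int y_q^2\,d\nu_\beta=\sum_\mu w_\mu(V_\mu+e_\mu^2)$ and $\sum_\mu w_\mu e_\mu\to\Delta$ as $\beta\to\infty$. By (9), (11) and (17),

$$\limsup_{\beta\to\infty}\sum_\mu w_\mu e_\mu^2\le(1+o(1))\Delta^2 .$$

Since $e_\emptyset=0$, the Cauchy–Schwarz inequality gives $(\sum w_\mu e_\mu)^2\le(1-w_\emptyset)\sum w_\mu e_\mu^2$. Hence

$$\bar w:=\limsup_{\beta\to\infty}w_\emptyset(\beta)\longrightarrow0\qquad(C\to\infty).$$

Now fix $C$. Because $m+n\le N$, we have $P_J(r)>0$ for all $r>0$. On the event $\{I<r\}$, every eigenvalue is below $\zeta=(e^{mr}-1)/\rho$, and so $s_\mu(\lambda)\le\zeta^{|\mu|}s_\mu(I_\ell)$. On the other hand,

$$\int s_\mu\,d\mathsf J\ge a\,2^{-|\mu|}s_\mu(I_\ell),\qquad a=\mathsf J(\lambda_\ell\ge\tfrac12)>0 .$$

For $\zeta\le1/2$ and $\mu\ne\emptyset$, it follows that $\mathsf J_\mu(I<r)\le(2\zeta/a)P_J(r)$. The event $\{I<r\}$ is open, so (4) gives

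$$P_{\rm out}(r)\le(\bar w+2\zeta/a)\,P_J(r).$$

Letting $r\to0$ shows that $\inf_{r>0}P_{\rm out}(r)/P_J(r)\le\bar w$, which tends to zero. ∎
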